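# Multicast Kelly Networks Can Be Unstable at Any Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate allocation in networks, including the experimental design networks that carry data from sensors to learners, relies on the premise that a network with no overloaded link is stable. For unicast Poisson traffic and exponential links, this is Kelly's theorem. We show that it fails for multicast, however small the load. For every $\rho_0>0$ we construct a finite network with Poisson sources, shortest-path multicast trees, flow-independent exponential service and load below $\rho_0$, whose backlog tends to infinity almost surely. The same network is unstable under *every* flow-blind discipline, including FIFO, LIFO, processor sharing and rules with unbounded memory. For FIFO we find the exact threshold: with trees of depth $h$, every load below $1/(h-1)$ guarantees stability, and no load above it does. As a consequence, an optimal multicast allocation can give learners an arbitrarily small fraction of its nominal utility.

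**Index Terms:** Multicast, Kelly networks, stability, FIFO, experimental design networks.

## I. Introduction

In an *experimental design network* [1], [2], sensors stream samples over capacitated links to learners that train models. Li et al. [1] let these streams be multicast, so that a sample wanted by several learners crosses a shared link once. They then choose rates to maximize the quality of the trained models, subject to one capacity constraint per link. The same constraints underlie multicast rate control in general [3].

The passage from allocated rates to delivered data is an assumption in this framework. Assumption 1 of [1] says that feasible rates yield a stable network in which learners receive Poisson streams, and it is justified by appeal to Kelly networks. Kelly's theorem [4], however, concerns packets that follow paths. Copying is known to destroy the product form [5]. One might still expect stability to survive, at least at light load, since links treat all flows alike and every copy is counted in the load.

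We show that it does not. The usual sources of instability are absent from this model: it has no priorities, no class-dependent service times, and no adversary to time the arrivals. Our **contributions** are the following.

- For every positive load, we give one multicast network that is unstable under all flow-blind disciplines (Thm. 2). No fixed factor of spare capacity guarantees stability, and neither does any scheduler that cannot tell flows apart.
- For FIFO, we prove that the critical load for trees of depth $h$ is exactly $1/(h-1)$ (Thm. 1). For unicast it is $1$ at every depth.
- We show that an optimal allocation for the problem of [1] can lose almost all of its learning utility (Cor. 1).

The construction uses copies of one burst to block many links at once. Thin flows pile up behind the blocked links and later emerge as a larger burst. Under FIFO, a backlog blocks a link automatically. For an arbitrary discipline we block by *dilution*: a chain of slightly overloaded links reduces the share of a thin flow geometrically, as long as the links cannot recognize it.

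Sec. II reviews earlier work and Sec. III gives the model. Secs. IV and V treat FIFO and general disciplines. Sec. VI returns to learning, and Sec. VII lists open questions. Proofs are in the appendices.

## II. Related Work

**Experimental Design Networks.** Liu et al. [2] introduce the unicast problem and support their Poisson assumption with Kelly networks under FIFO, LIFO or processor sharing. Li et al. [1] carry the assumption over to multicast. Their approximation guarantees are conditional on it, and we examine the assumption itself.

**Kelly Networks.** Kelly [4] proves stability and a product form for subcritical unicast networks with Poisson input and class-independent exponential service, for a wide family of disciplines. Bramson [6] extends FIFO stability to general distributions by an entropy argument. Brázdil and Kiefer [5] allow branching and prove that subcritical networks are stable. Their queues have a single class, so the offspring of a job depend only on its queue. Our networks have both several classes and branching.

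**Instability of Subcritical Networks.** Classic examples use class priorities [7] or class-dependent service times [8]. The latter work at arbitrarily low load under FIFO. LIFO can be unstable outside the Poisson–exponential setting [9]. FIFO is also unstable at arbitrarily low load with adversarial injections [10] and in the permanent sessions model [11]. We borrow from this literature the strategy of exhibiting a cycle that repeats at a growing scale. Each of these examples targets a particular discipline, and each lies outside the hypotheses of Kelly's theorem for a reason other than copying.

**Utilization Bounds.** Charny and Le Boudec [12] bound FIFO delays for leaky-bucket sources at utilization below $1/(h-1)$. The positive half of Thm. 1 is a stochastic version of their argument. Above that utilization, they obtain arbitrarily large delays by letting cross bursts bunch thin flows hop after hop, a mechanism we also use. Their examples grow with the target delay, so they do not show that a fixed network is unstable. We close the loop in one finite network that generates its own timing from Poisson input. See [13] for further sufficient conditions for stability.

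## III. Problem Formulation

**Network.** There is a finite set $\mathcal E$ of links. Link $e$ is a queue with an unlimited buffer and a Poisson *clock* of rate $\mu^e>0$. At each ring one packet departs. If the link is empty, the ring is *wasted*. Thus service is exponential, with the same rate for all flows. As usual in Kelly networks, moving between links takes no time. In the graph of [1], such a move is an edge of unlimited capacity.

**Data Sources.** Each of finitely many flows $f$ generates packets as a Poisson process of rate $\lambda_f$. All arrival processes and clocks are independent. The route of $f$ is a tree rooted at its source, whose other vertices are distinct links. When a packet leaves a vertex, one copy joins each child. A multirate source as in [1] splits into finitely many such flows, one per layer.

The *depth* $h$ is the largest number of links on a root-to-leaf path. Routes are *shortest-path trees* if their paths are shortest in the directed graph formed by the union of all routes.

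**Network Constraints.** The *load* is
$$\rho=\max_{e\in\mathcal E}\frac1{\mu^e}\sum_{f\text{ uses }e}\lambda_f .$$
The link constraints of [1] amount to $\rho\le1$. We write $Q(t)$ for the number of packets in the network, counting every copy.

**Service Disciplines.** A discipline chooses the packet that departs at each ring.

**Definition 1.** A discipline is *flow-blind* if its choice, with packets identified by order of arrival, is a measurable function of the arrival times and ring times at that link so far and of a random seed. The seeds are independent of all arrival processes and clocks.

With exponential service, this covers FIFO, preemptive and non-preemptive LIFO, processor sharing and random order. Different links may use different rules, and a rule may be tailored to the network. It may not read a packet's flow or the link the packet came from.

Under FIFO, the ordered queue contents form a countable Markov chain, which is irreducible on the states reachable from the empty state. We call the network *stable* if this chain is positive recurrent.

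**Learners and Utility.** A learner receives a flow at the output of a link. We need only the scalar case of [1], with standard Gaussian features $\phi_i$ and unit noise variance. A learner with prior variance $\nu$ that receives $n$ samples in an acquisition period of length $T$ has D-optimal utility
$$u_\nu(n)=\mathbb E\log\Big(1+\nu\sum_{i\le n}\phi_i^2\Big)\le\log(1+\nu n).\tag{1}$$
The objective $U(\boldsymbol\lambda)$ of [1] is the sum over learners of $\mathbb E\,u_\nu(n)$, with $n$ Poisson of mean $T$ times the allocated rate.

## IV. FIFO Networks

### A. Stability Threshold

**Theorem 1.** *Let $h\ge3$ and let all links use FIFO.*

*(a) Every network of depth at most $h$ and load $\rho<1/(h-1)$ is stable.*

*(b) For every $\rho_0>1/(h-1)$ there is a network with unit capacities, shortest-path trees of depth $h$ and load below $\rho_0$ in which, from any initial state, $Q(t)\to\infty$ almost surely and $\liminf Q(t)/t>0$ with positive probability.*

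App. F proves (a) and App. E proves (b). We set up the construction for (b) so that it also serves Sec. V.

### B. Construction Overview

Fix an integer $H\ge2$, a bit $\chi\in\{0,1\}$ and rationals $\alpha,\beta$ with
$$\frac1H<\beta<\alpha\le\beta+\frac{\beta^2}8,\qquad \alpha<1,\qquad \beta+\chi\alpha<1.\tag{2}$$
We use $\chi=0$ for FIFO and $\chi=1$ in Sec. V. Choose a large $N$ such that, with $\eta=\alpha/(N-1)$, the number $M=\beta/\eta$ is an integer.

There are $H$ *bundles*, indexed modulo $H$, each with $N$ flows of rate $\eta$. Each flow first traverses its own *line* of $H$ *gates*. In this section a gate is a single link of rate 1. After its last gate, a packet is copied to gates on other lines, where it is *cross traffic* and where its route ends.

Gate $i$ of each line in bundle $j$ is *driven* by bundle $j+i-1$, as follows.

- If $i<H$, the gate on the $n$-th line receives every flow of the driving bundle except the $n$-th. Its *weight* is $w=\alpha$.
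- If $i=H$, the gate receives the first $M$ flows of the driving bundle. Its weight is $w=\beta$.

No flow uses a link twice, the load is $\alpha+\eta$, and the depth is $H+1$. A line can be left only at its end, so the routes are shortest-path trees.

An idealized picture explains the design. Suppose that at time $t_j$ bundle $j$ releases, all at once, the packets it generated during $x_j$ time units. The copies block gate 1 of bundle $j$, gate 2 of bundle $j-1$, and so on, up to gate $H$ of bundle $j+1$. This last gate has the smallest weight and opens first, at $t_{j+1}=t_j+\beta x_j$.

Bundle $j+1$ then releases its packets almost at once, because they are spread over $N$ parallel links. This burst blocks the next gate of every other bundle before that bundle's current gate opens. Each bundle therefore accumulates packets for $H$ steps, so $x_j=t_j-t_{j-H}$ and
$$x_{j+1}=\beta(x_j+\dots+x_{j-H+1}).$$
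The bursts grow geometrically because $\beta H>1$.

### C. Gate Conditions

To make this rigorous, we begin from a *primed state* of size $X$, with $\eta X$ an integer. In this state, $\eta X$ packets of each flow in bundle 0 have just left their last gate, and the network contains only their copies.

For a given line, let $\eta y_0(t)$ count the packets generated in $(0,t]$, and let $\eta y_i(t)$ count those that have left gate $i$ by time $t$. For a given gate, let $A(t)$ count the cross packets sent to it by time $t$. Thus $A$ is $\eta$ times the sum of $y_H$ over the driving flows, plus $wX$ if the gate is driven by bundle 0. Define
$$B(t)=\min\Big\{t,\ \inf_{0\le u\le t}\big(A(u)+t-u\big)\Big\},\qquad V(t)=t+A(t)-B(t).$$
Here $B$ is the output of a deterministic unit-rate server fed by $A$, and $V(t)$ is the time at which that server finishes the work present at $t$. The function $B$ is 1-Lipschitz, and $B(t)\ge\min\{A(s),B(s)+t-s\}$ for $s\le t$. Hence
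$$V(s)+A(t)-A(s)\ \le\ V(t)\ \le\ \max\{V(s),t\}+A(t)-A(s).\tag{3}$$

For a tolerance $\zeta>0$, consider the following conditions, for every line, every gate $i$ on it, and all $0\le a\le t$.

- **(G0)** $|y_0(t)-t|\le\zeta(X+t)$.
- **(G1)** If $V(a)\ge t+\zeta(X+t)$, then $y_i(t)\le y_{i-1}(a)+\zeta(X+t)$.
- **(G2)** If $V(a)+\chi\,(A(t)-A(a))\le t-\zeta(X+t)$, then $y_i(t)\ge y_{i-1}(a)$.

Condition (G1) says that a gate holds its own flow while earlier cross work remains. Condition (G2) says that it releases the flow once the cross work is done. These properties alone force instability.

**Lemma 1.** *There are $\zeta_0,C_*>0$, depending only on $H,\alpha,\beta,\chi$, such that for $\zeta\le\zeta_0$ every trajectory from a primed state that satisfies (G0)–(G2) has the following properties.*

*(a) $\liminf Q(t)/t>0$.*

*(b) Cut time into consecutive periods of length $1/\eta$. For each line, the periods in which one of its own packets leaves its last gate have upper density at most $C_*\sqrt\zeta$.*

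**Lemma 2.** *Let $\eta\le\zeta/2$ and let each gate be a FIFO link of rate 1. Then (G0)–(G2) hold with $\chi=0$, with probability tending to 1 as $X\to\infty$.*

Apps. A and B contain the proofs. The inequality $\beta+\chi\alpha<1$ keeps timing errors from accumulating between bursts.

## V. Flow-Blind Networks

**Theorem 2.** *For every $\rho_0>0$ there is a network with shortest-path trees, capacities in $[1,1+\rho_0]$ and load below $\rho_0$ with the following property. For every assignment of flow-blind disciplines to its links and every initial state, $Q(t)\to\infty$ almost surely, and $\liminf Q(t)/t>0$ with positive probability.*

The network is chosen before the disciplines. App. E derives the theorem from the lemmas below.

### A. Construction Overview

A single link no longer works as a gate: under LIFO, new packets overtake a backlog. We keep the wiring of Sec. IV and replace each gate by $2K$ links.

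The gate's own flow traverses unit-rate links $g_1,\dots,g_K$ in series. Each $g_k$ has a *feeder* link $f_k$ of rate $r=1+\zeta/2$. Every cross packet sent to the gate is copied to all $K$ feeders. The copy in $f_k$ continues to $g_k$ and ends there. The load is still $\alpha+\eta$, and the routes are still shortest-path trees.

### B. Dilution

While the feeders are backlogged, each $g_k$ receives Poisson cross traffic of rate $r>1$. If its own input were Poisson of rate $p$, a flow-blind link would pass own packets at rate at most $p/(p+r)\le p/r$. This suggests that $K$ links reduce the rate by a factor $r^K$.

The actual inputs are not Poisson. They depend on the gate's past output through feedback, and links can signal to each other through packet timing (cf. [14]). The next lemma shows that these effects cost only a factor that does not grow with $K$.

**Lemma 3.** *Fix a gate and times $a\le t$. Let $m$ be the number of own packets in the gate at time $a$, and $L$ the number that leave it during $(a,t]$. Let $S$ be the event that all its feeders are nonempty throughout $[a,t]$. Under any flow-blind disciplines and for every $v\ge0$,*
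$$\mathbf P\big[S\cap\{L\ge m+v\}\big]\le \exp\Big(\big(2+\tfrac1{r-1}\big)(t-a)\Big)\,r^{-Kv}.$$

**Lemma 4.** *Let $\eta\le\zeta/2$ and $K\zeta\eta\log r\ge6+4/\zeta$. Then (G0)–(G2) hold with $\chi=1$, with probability tending to 1 as $X\to\infty$, uniformly over flow-blind disciplines.*

Apps. C and D contain the proofs. The long chain does not slow the release, because its links drain their cross backlogs in parallel.

## VI. Learning Utility

The *realized utility* of a period is the sum over learners of $u_\nu(n)$, evaluated at the numbers of samples actually delivered.

**Corollary 1.** *For every $\epsilon>0$ there is a multicast experimental design network with an optimal allocation $\boldsymbol\lambda^*$ of load below $\epsilon$ and the following property. Under any flow-blind disciplines, with positive probability, the long-run average realized utility is at most $\epsilon\,U(\boldsymbol\lambda^*)$.*

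App. G gives the proof. Learners receive their data in rare, large bursts, and most acquisition periods are empty.

Isolating flows restores the assumption of [1] whenever $\rho<1$. Reserve rate $\lambda_f/\rho$ for flow $f$ on each of its links. Every path is then a tandem of stable M/M/1 queues, and distinct flows are independent. By Burke's theorem [4], each learner receives independent Poisson streams in steady state. Thm. 2 shows that no flow-blind discipline can replace this reservation in general.

## VII. Conclusion

Packet copying alone overturns the stability of Kelly networks, at any load and for all flow-blind disciplines. Under FIFO, the critical load at depth $h$ is exactly $1/(h-1)$.

These are worst-case results. Our networks are large, their flows have many receivers, and we make no claim about the topologies simulated in [1]. It remains open whether two receivers per flow suffice for instability. The FIFO boundary case $\rho=1/(h-1)$ and the exact thresholds for processor sharing and LIFO are also open.

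## Appendix A: Proof of Lemma 1

Set
$$\delta=\frac{\alpha-\beta}3\le\frac{\beta^2}{24},\quad \beta'=\frac{\beta+1/H}2,\quad \gamma=\beta+\chi\alpha,\quad \gamma_i=\gamma+\frac{i(1-\gamma)}H .$$
Then $\beta'H>1$ and $\gamma_H=1$. A statement about $y_i^k$ refers to $y_i$ on every line of bundle $k$.

We construct release times $t_j$, checkpoints $s_j$ and levels $z_j$. Put $t_j=z_j=0$ for $j\le0$, and $s_0=0$. Let
$$x_0=X,\qquad x_j=t_j-t_{j-H}\ \ (j\ge1),\qquad E_j=\sqrt\zeta\,(X+t_j).$$
We prove the following by induction on $j\ge0$.

- **(I1)** $\beta'x_k\le t_{k+1}-t_k\le x_k$ for $0\le k<j$, and $t_j\le s_j\le t_j+\beta x_j/4$.
- **(I2)** For $j-H<k\le j$, we have $t_k-E_j\le z_k\le t_k$ and $y_H^k(s_j)\ge z_k$.
- **(I3)** For $1\le i<H$ and $k=j+1-i$, we have $y_i^k\big(t_j+(\beta+2\delta)x_j\big)\le z_k+\gamma_iE_j$.
- **(I4)** $y_{H-1}^{j+1}(s_j)\le z_{j+1-H}+\gamma_{H-1}E_j$.
- **(I5)** A gate of weight $w$ driven by bundle $j$ has $|V(s_j)-t_j-wx_j|\le(H+4)E_j$. Every other gate has $V(s_j)\le t_j+\beta x_j/2$.

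**Base case.** For $j=0$, only (I3) needs an argument. Its gates are driven by bundle 0, so $V(0)=\alpha X$. Applying (G1) with $a=0$ and $t=(\beta+2\delta)X$ gives $y_i(t)\le2\zeta X\le\gamma_iE_0$ for small $\zeta$.

**Scales.** Assume (I1)–(I5) at $j$. Summing (I1) gives, for $1\le k\le j$,
$$t_k\ge t_1+\beta'(t_{k-1}+\dots+t_{k-H})\ge\beta'X+\beta'H\,t_{k-H}.\tag{4}$$
Hence $x_k\ge c\,(X+t_k)$ for $0\le k\le j$, where $c>0$ depends only on $H$ and $\beta$.

Write $x=x_j$, $s=s_j$, $E=E_j$ and $\xi=5\zeta(X+t_j)$. Then $\xi=5\sqrt\zeta E$ and $E\le\sqrt\zeta x/c$. Below we use finitely many inequalities of the form $C\xi\le E$ or $CE\le x$, with $C$ depending only on $H,\alpha,\beta,\chi$. We choose $\zeta_0$ so that they hold, and this choice does not depend on $j$. All times used in the step are at most $4(X+t_j)$, so (G0)–(G2) apply with $\xi$ in place of $\zeta(X+t)$.

The last gates of bundle $j+1$ are driven by the same flows of bundle $j$, so they share a function $V_*$. Define
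$$t'=t_{j+1}=V_*(s)-\xi,\qquad s'=s_{j+1}=t'+\delta x,\qquad z_{j+1}=t'-\chi\alpha E-2\xi,$$
and write $x'=x_{j+1}$. By (I5),
$$|t'-t_j-\beta x|\le(H+5)E.\tag{5}$$
Thus $t'\ge s$ and $x'\ge t'-t_j\ge\beta x/2$, and (I1) holds at $j+1$. Also $s'\le t_j+(\beta+2\delta)x$.

**Step 1: little cross traffic arrives before the release.** Apply (G1) to the last gates of bundle $j+1$, with $a=s$ and $t=t'$. Together with (I4), it gives
$$y_H^{j+1}(t')\le z_{j+1-H}+E.\tag{6}$$
By (I2), the output $y_H$ of each line in bundle $j+1$ increases by at most $E$ on $[s,t']$. By (I2), (I3) and $y_H\le y_i$, the same holds on $[s,s']$ for the other bundles.

Define the *quiet interval* of a gate to be $[s,t']$ if it is driven by bundle $j+1$, and $[s,s']$ otherwise. For $a\le t$ in this interval, (3) yields
$$V(a)+A(t)-A(a)\le\max\{V(s),a\}+wE.\tag{7}$$
By (G2), if $t$ is in the quiet interval and $t-wE-\xi\ge V(s)$, then
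$$y_i(t)\ge y_{i-1}(t-wE-\xi)\ge y_{i-1}(t-E).\tag{8}$$

**Step 2: bundle $j+1$ is released.** Consider a line of this bundle. Its gates $1,\dots,H-1$ are not driven by bundle $j$, so they have $V(s)\le t'-\beta x/4$. Its last gate has $V(s)=t'+\xi$.

Put $\tau=t'+\beta E+2\xi\le t'+E$. Apply (8) to gate $H$ at time $\tau$, and then to gates $H-1,\dots,1$ at times $t',t'-E,\dots$. This gives
$$y_H(\tau)\ge y_{H-1}(t')\ge y_0\big(t'-(H-1)E\big)\ge t'-HE.\tag{9}$$

Next, $y_1(t'+E)\ge z_{j+1}$. If $\chi=1$, this follows from the first inequality in (8) at $t=t'$, and (G0). If $\chi=0$, then (7) gives $V(t')\le t'+\alpha E$ at gate 1, so (G2) gives $y_1(t'+E)\ge y_0(t')\ge t'-\xi$.

Gates $2,\dots,H$ of this line are quiet until $s'$. Applying (8) to them gives
$$y_H(s')\ge y_1\big(s'-(H-1)E\big)\ge y_1(t'+E)\ge z_{j+1}.$$
This proves (I2) at $j+1$ for $k=j+1$. The other cases follow by monotonicity.

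**Step 3: the next gates close.** By (6) and (9), $y_H^{j+1}$ increases by at least $x'-(H+1)E$ on $[t',\tau]$. By (3), each gate driven by bundle $j+1$ therefore has
$$V(s')\ge V(\tau)\ge t'+wx'-(H+1)E.\tag{10}$$
Let $t''=t'+(\beta+2\delta)x'\ge s'$. For $w=\alpha$, the right side of (10) is at least $t''+\xi$. Applying (G1) to gate 1 of bundle $j+1$ with $a=\tau$ gives
$$y_1^{j+1}(t'')\le\tau+2\xi=z_{j+1}+\gamma E+6\xi\le z_{j+1}+\gamma_1E.\tag{11}$$
For $2\le i<H$ and $k=j+2-i$, gate $i$ of bundle $k$ is also driven by bundle $j+1$. Using (G1) with $a=s'$, and then (I3) at $j$,
$$y_i^k(t'')\le y_{i-1}^k(s')+\xi\le z_k+\gamma_{i-1}E+\xi\le z_k+\gamma_iE.$$
This proves (I3) at $j+1$. Statement (I4) at $j+1$ follows from the case $i=H-1$ of (I3) at $j$.

**Step 4: the new workloads.** By (11), $y_H^{j+1}(s')\le t'+E$. So $y_H^{j+1}$ increases by at most $x'+2E$ on $[t',\tau]$, by (I2), and by at most $(H+1)E$ on $[\tau,s']$, by (9).

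A gate driven by bundle $j+1$ has $V(t')\le t'+E$ by (7). Two applications of (3) give
$$V(\tau)\le t'+wx'+3E,\qquad V(s')\le t'+wx'+(H+4)E.$$
With (10), this proves the first part of (I5) at $j+1$.

Every other gate is quiet on $[s,s']$. By (I5) and (5), it has $V(s)\le t'+3\delta x+(2H+9)E$. Then (7) gives $V(s')\le t'+4\delta x\le t'+\beta x'/2$. The induction is complete.

**Proof of (a).** By (4), $t_j\to\infty$. By (I1), $X+t_{j+1}\le2(X+t_j)$. For $j\ge1$ and $t\in[t_j,t_{j+1}]$, a line of bundle $j+1$ satisfies, by (G0), (6) and $H\ge2$,
$$y_0(t)-y_H(t)\ge t_j-t_{j-1}-2E_j\ge\big(\beta'c/2-2\sqrt\zeta\big)(X+t_j).$$
For small $\zeta$ this is at least a positive constant times $t$. The line holds $\eta(y_0(t)-y_H(t))$ of its own packets, so (a) follows.

**Proof of (b).** Take a line of bundle $j\ge1$. By (6) and (9), at most $\eta(2^{H-1}+H)E_j$ of its packets exit during $(t_j+E_j,t_{j+H}]$. The interval $[t_j,t_j+E_j]$ meets at most $\eta E_j+2$ periods. Hence the number of nonempty periods up to time $t$ is at most
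$$O(1)+\sum_{j\ge1:\ t_j\le t}\big(2+(2^H+H)\eta E_j\big).$$
By the geometric growth in (4), this is at most $C_*\sqrt\zeta\,\eta t+o(t)$, with $C_*$ depending only on $H$ and $\beta$. ∎

## Appendix B: Proof of Lemma 2

Let $\mathcal G_X$ be the event that every arrival process and clock stays within $(X+t)^{2/3}$ of its mean at all times $t\ge0$. By the law of the iterated logarithm, $\mathbf P[\mathcal G_X]\to1$ as $X\to\infty$.

We work on $\mathcal G_X$ and write $\mathsf o$ for quantities bounded by a network-dependent constant times $(X+t)^{2/3}$. For large $X$, they are below any fixed fraction of $X+t$, for all $t$. In particular, (G0) holds.

A link with cumulative input $I$ and clock count $R$ has cumulative output
$$\min\Big\{R(t),\ \inf_{0\le u\le t}\big(I(u)+R(t)-R(u)\big)\Big\}.\tag{12}$$
For a gate, $I=A+\eta y_{i-1}$. So its queue length $q(a)$ satisfies
$$V(a)-a-\mathsf o\le q(a)\le V(a)-a+\eta a+\mathsf o.$$

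Under the hypothesis of (G1), $q(a)\ge R(t)-R(a)$. By FIFO, no packet that arrives after $a$ has left by $t$, so $y_i(t)\le y_{i-1}(a)$.

Under the hypothesis of (G2), $q(a)\le R(t)-R(a)$, because $\eta\le\zeta/2$. Every packet present at $a$ has then left by $t$. ∎

## Appendix C: Proof of Lemma 3

Condition on the history up to time $a$ and on all seeds. The disciplines are now deterministic, and the Poisson processes after $a$ remain independent. Let $\Delta=t-a$, and let $m_k$ be the number of own packets in $g_k$ at time $a$. Define
$$p_0=1,\qquad p_k=\frac{p_{k-1}}{p_{k-1}+r}\le r^{-k}.$$

Write $\Pi_p$ for a Poisson process of rate $p$ on $(a,t]$. For a measurable function $\Psi\ge0$ of finite sets, the multivariate Mecke formula [15] gives
$$\mathbb E\sum_{J\subseteq\Pi_1}p^{|J|}\Psi(J)=\sum_{n\ge0}\frac{p^n}{n!}\int_{(a,t]^n}\Psi(\{u_1,\dots,u_n\})\,du=e^{p\Delta}\,\mathbb E\,\Psi(\Pi_p).\tag{13}$$

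For $0\le k<K$, consider the *isolated system* $g_{k+1},\dots,g_K$, started from its actual contents and histories at time $a$. Own packets enter $g_{k+1}$ at a prescribed set of times $J$, and each link receives a cross packet at every ring of its feeder's clock. Let $\Psi_k(J)$ be the probability that at least $m+v$ own packets leave $g_K$ during $(a,t]$. Put $\Psi_K(J)=\mathbf 1\{|J|\ge m+v\}$ and $\Phi_k=\mathbb E\,\Psi_k(\Pi_{p_k})$.

**Removing feedback.** The actual own arrivals at $g_1$ are a subset of the rings of the preceding link's clock, or of the flow's arrival process. Adding independent points in the second case, they are a subset of a unit-rate Poisson process independent of the gate's $2K$ clocks.

On $S$, the gate evolves exactly as the isolated system with this subset as input, because each discipline uses only local times. We bound the event that the actual subset produces $m+v$ exits by the sum of the corresponding indicators over *all* subsets. By (13),
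$$\mathbf P\big[S\cap\{L\ge m+v\}\big]\le\mathbb E\sum_{J\subseteq\Pi_1}\Psi_0(J)=e^{\Delta}\Phi_0.\tag{14}$$

**One link.** In the experiment defining $\Phi_{k-1}$, the arrivals at $g_k$ form a Poisson process of rate $p_{k-1}+r$. Given the arrival times, each is an own packet independently with probability $p_k$.

Condition on these times and on the clock $\Pi_1$ of $g_k$. Since the discipline is flow-blind, this determines which packet leaves at each ring, and reveals nothing about which new packets are own packets. Let $O\subseteq\Pi_1$ be the set of own departure times. For $O=J$ to occur, at least $|J|-m_k$ specified new packets must be own packets. So the conditional probability of $O=J$ is at most $p_k^{|J|-m_k}$.

The downstream clocks are independent of $O$. Hence, by (13),
$$\Phi_{k-1}=\mathbb E\,\Psi_k(O)\le p_k^{-m_k}\,\mathbb E\sum_{J\subseteq\Pi_1}p_k^{|J|}\Psi_k(J)=p_k^{-m_k}e^{p_k\Delta}\Phi_k.\tag{15}$$

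**The whole chain.** At the end of the chain,
$$\Phi_K\le\sum_{n\ge m+v}\frac{(p_K\Delta)^n}{n!}\le p_K^{m+v}e^\Delta .$$
Since $p_k\ge p_K$ and $\sum_km_k=m$, combining this with (14) and (15) bounds the probability by
$$\exp\Big(\Delta+\Delta\sum_{k=0}^Kp_k\Big)\,p_K^{v}.$$
Finally, $\sum_kp_k\le1+1/(r-1)$ and $p_K\le r^{-K}$. The bound does not depend on the conditioning. ∎

## Appendix D: Proof of Lemma 4

We work on $\mathcal G_X$, with the notation of App. B, so (G0) holds. Fix a gate, and let $F_k$ be the cumulative output of its feeder $f_k$. By (12), every $F_k$ is within $\mathsf o$ of
$$F(u)=\min\Big\{ru,\ \inf_{0\le u'\le u}\big(A(u')+r(u-u')\big)\Big\}.$$
Comparing this with the definition of $B$ gives
$$B(u)\le F(u)\le\min\{A(u),\ B(u)+\zeta u/2\}.\tag{16}$$

**Condition (G1).** Apply Lemma 3 to every gate and all integers $0\le a\le t$, with $v=\zeta\eta(X+t)/2$. By the choice of $K$, each probability is at most $e^{-(X+t)}$. Their sum tends to 0 as $X\to\infty$, uniformly over the disciplines. Since $L-m=\eta(y_i(t)-y_{i-1}(a))$, we may assume that for all such integers
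$$S\ \Longrightarrow\ y_i(t)\le y_{i-1}(a)+\zeta(X+t)/2.\tag{17}$$

Now take real $a\le t$ with $V(a)\ge t+\zeta(X+t)$. By (16) and the Lipschitz property of $B$, the content of each feeder at any time $u\in[a,t+1]$ is at least
$$A(a)-F_k(u)\ge V(a)-u-\zeta u/2-\mathsf o\ge\zeta(X+t)/2-\mathsf o>0.$$
So (17) applies to $\lceil a\rceil$ and $\lceil t\rceil$. On $\mathcal G_X$ we have $y_{i-1}(\lceil a\rceil)\le y_{i-1}(a)+\mathsf o$, and (G1) follows.

**Condition (G2).** Let $D_k$ count own departures from $g_k$, so that $D_K=\eta y_i$, and let $D_0=\eta y_{i-1}$. Set $u_K=t$. For $k=K,\dots,1$, let $u_{k-1}$ be the last wasted ring of $g_k$ in $[0,u_k]$, or 0 if there is none.

In the primed state all packets are in feeders, so in either case $g_k$ is empty at $u_{k-1}$. Thus $D_k(u_{k-1})=D_{k-1}(u_{k-1})$. By monotonicity $D_K(t)\ge D_0(u_0)$, and it suffices to prove $u_0\ge a$.

Every ring of $g_k$ in $(u_{k-1},u_k]$ serves a packet that arrived in this interval. Hence
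$$u_k-u_{k-1}\le D_k(u_k)-D_{k-1}(u_{k-1})+F(u_k)-F(u_{k-1})+\mathsf o.$$
The sum over $k$ telescopes, and $D_K(t)\le\eta t+\mathsf o$, so
$$t-u_0\le\eta t+F(t)-F(u_0)+\mathsf o.$$
Suppose $u_0<a$. By (16), $F(t)\le A(t)$ and
$$F(u_0)\ge B(a)-(a-u_0)=A(a)-V(a)+u_0.$$
Therefore $t\le V(a)+A(t)-A(a)+\eta t+\mathsf o$. Since $\eta\le\zeta/2$, this contradicts the hypothesis of (G2) for large $X$. ∎

## Appendix E: Proof of Theorems 1(b) and 2

**Parameters.** For Thm. 1(b), assume $\rho_0<1$ and take $H=h-1$ and $\chi=0$. For Thm. 2, assume $\rho_0<1/2$ and take $H>1/\rho_0$ and $\chi=1$. In both cases there are rationals satisfying (2) with $\alpha<\rho_0$.

Choose $\zeta\le\min\{\zeta_0,\rho_0\}$, and then $N$ with $\eta\le\zeta/2$ and $\alpha+\eta<\rho_0$. For Thm. 2, choose $K$ as in Lemma 4. This fixes the network. By Lemma 2 or Lemma 4, there is an $X$ for which the conclusions of Lemma 1 hold from the primed state with probability at least $1/2$. This is true whatever happened earlier, since a flow-blind discipline with a fixed past is again flow-blind.

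**Reaching the primed state.** Suppose the network holds at most $m$ packets. The following finite sequence of events primes it under any disciplines.

1. Ring each clock $m$ times in a row, and repeat this round as many times as the depth. No link ever holds more than $m$ packets, so each round moves every packet at least one level down its tree or out of the network. The network ends empty.
2. Generate $\eta X$ packets in each flow of bundle 0. Ring the links of these lines in order until all the packets are in the last link of their line.
3. Ring each of these last links $\eta X$ times. They receive no copies meanwhile, because the last gates of bundle 0 are driven by another bundle.

With a positive probability that depends only on $m$, exactly these events occur in the next unit of time.

**Divergence.** Let $G=\{\liminf Q(t)/t>0\}$, and let $\mathcal F_t$ be the history up to $t$, including the seeds. We have shown that for each $m$ there is $\pi_m>0$ with $\mathbf P[G\mid\mathcal F_t]\ge\pi_m$ on $\{Q(t)\le m\}$. In particular, $\mathbf P[G]>0$.

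By Lévy's zero–one law, $\mathbf P[G\mid\mathcal F_t]\to0$ along rational $t$, almost surely on the complement of $G$. Since $Q$ is right-continuous, this forces $Q(t)\to\infty$ there. On $G$, it holds by definition. ∎

## Appendix F: Proof of Theorem 1(a)

We use the following form of Foster's criterion [16, Ch. 8]. Consider an irreducible chain with bounded jump rates, bounded jumps of $Q$, and finite sets $\{Q\le n\}$. It is positive recurrent if, for some $C$ and all large $n$, we have $\mathbb E\,Q(Cn)\le n/2$ from every state with $Q(0)=n$.

Put
$$\theta=(h-1)\rho<1,\qquad c=\frac{1-\rho}2,\qquad C_0=\frac2{c\min_e\mu^e},\qquad C_1=c^{-h}C_0,$$
and $\Lambda=\sum_f\lambda_f$. Choose $k$ with $|\mathcal E|\Lambda h\theta^kC_1\le1/4$, and let $C=c^{-h(k+1)}C_1$. With probability tending to 1, all arrival processes and clocks stay within $n^{2/3}$ of their means on $[0,Cn]$. We work on this event. All estimates are uniform in the initial state.

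**Links empty regularly.** By time $t$, link $e$ has received at most $n+\rho\mu^et+o(n)$ packets, including its initial content. Its clock rings $(1-c)\mu^et+o(n)$ times in $[ct,t]$. For $t\in[C_0n,Cn]$ and large $n$, one of these rings is therefore wasted. So any packet at $e$ at time $t$ arrived there after $ct$. Here and below, a packet counts as present at the instant it departs.

**Waiting times contract.** Let $D(u)$ be the supremum, over times in $[u,Cn]$ and over the packets then present, of the time a packet has spent at its current link since time 0.

Let $u\ge C_1n$. Consider a packet at link $e$ at time $t'\in[u,Cn]$ that arrived at time $t$, and let $s\ge ct'$ be the last wasted ring of $e$ before $t$. By FIFO, every ring in $(s,t')$ serves a packet that arrived in $(s,t]$.

Trace such a packet back through its at most $h-1$ earlier links, applying the previous paragraph at each. It was generated after $c^ht'$, and it spent at most $D(c^hu)$ at each of these links. Counting generated packets gives
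$$\mu^e(t'-s)\le\rho\mu^e\big(t-s+(h-1)D(c^hu)\big)+o(n).$$
Since $\rho<1$, it follows that
$$D(u)\le\theta D(c^hu)+o(n),\qquad C_1n\le u\le Cn.\tag{18}$$

In particular, $D(0)\le\max\{C_1n,\ \theta D(0)+o(n)\}$. As $D(0)$ is finite, $D(0)\le C_1n$ for large $n$. Iterating (18) gives $D(c^hCn)\le\theta^kC_1n+o(n)$.

**Drift.** Every copy present at time $Cn$ comes from a packet generated in the last $hD(c^hCn)$ time units. Each packet has at most $|\mathcal E|$ copies, so $Q(Cn)\le n/4+o(n)$.

In all cases, $Q(Cn)$ is at most $|\mathcal E|$ times the sum of $n$ and a Poisson variable of mean $\Lambda Cn$. By Cauchy–Schwarz, the complement of our event contributes $o(n)$ to the expectation. The criterion applies. ∎

## Appendix G: Proof of Corollary 1

Take the network of Thm. 2 with $\rho_0\le\epsilon$, and let $T=1/\eta$. Give each flow its own source and type, with generation rate $\eta$. Attach a *main* learner with prior variance 1 at the end of each line. Attach a learner with prior variance $\nu$ at each leaf of each tree.

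Sending every flow at full rate on all its paths is feasible. This allocation $\boldsymbol\lambda^*$ is optimal because $U$ is monotone. Each main learner has nominal utility at least $c_0=(1-1/e)\,u_1(1)>0$, so $U(\boldsymbol\lambda^*)\ge HNc_0$.

By App. E, the conclusion of Lemma 1(b) holds with positive probability. On this event, a main learner receives samples in a set of periods of upper density at most $q=C_*\sqrt\zeta$. By the law of large numbers, every learner receives at most one sample per period on long-run average.

By (1) and Jensen's inequality, the long-run average utility of a main learner is at most $q\log(1+1/q)$, and that of any other learner is at most $\nu$. The constant $C_*$ does not depend on $\zeta$. We may therefore choose $\zeta$ so that $q\log(1+1/q)\le\epsilon c_0/2$, and then $\nu$ so that all other learners together contribute at most $\epsilon HNc_0/2$. The total is at most $\epsilon\,U(\boldsymbol\lambda^*)$. ∎
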